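# A Short Proof of the Minimax Redundancy Theorem for Memoryless Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xie and Barron showed that the minimax redundancy of the memoryless sources on $k$ letters is $((k-1)/2)\log(n/(2\pi e))+\log(\Gamma(1/2)^k/\Gamma(k/2))+o(1)$. They also showed that Jeffreys' prior is asymptotically least favorable, and that its mixture becomes asymptotically minimax only after the prior is modified. We give a short proof of all these statements. The log-likelihood is replaced by a digamma statistic of the letter counts, after which the lower and the upper bound both hold string by string. The only loss in the upper bound comes from letters missing from the string, and a little prior mass on the facets of the simplex cancels it. The proof treats all alphabet sizes and all parameter values at once. It also shows that the $o(1)$ term has exact order $n^{-1/2}$.**

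***Index Terms*—Universal coding, minimax redundancy, Jeffreys' prior, least favorable prior, digamma function, multinomial channel.**

## I. Introduction

A string $X^n=(X_1,\dots,X_n)$ is drawn independently from an unknown distribution $\theta$ on $\{1,\dots,k\}$, where $k\ge2$ is fixed. Write $p_\theta^n$ for its law and $\Theta$ for the closed probability simplex. A code with lengths $-\log q_n(x^n)$ has redundancy $D(p_\theta^n\|q_n)$. The game between the coder and the source has minimax and maximin values

$$\overline R_n=\inf_{q_n}\sup_{\theta\in\Theta}D(p_\theta^n\|q_n),\qquad \underline R_n=\sup_W I_n(W),$$

where $W$ ranges over priors on $\Theta$ and

$$I_n(W)=\min_{q_n}\int D(p_\theta^n\|q_n)\,W(d\theta).$$

The minimum is attained by the Bayes mixture $m_n^W=\int p_\theta^n\,W(d\theta)$, since any other $q_n$ adds $D(m_n^W\|q_n)$ to the integral. An average cannot exceed a supremum, so for all $W$ and $q_n$,

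$$I_n(W)\le\underline R_n\le\overline R_n\le\sup_\theta D(p_\theta^n\|q_n).\tag{1}$$

The middle inequality is known to be an equality [6], but we do not need this.

The leading term $((k-1)/2)\log n$ of these values is due to Krichevsky and Trofimov [10] and Davisson *et al.* [7]. Clarke and Barron [5] found the constant term for compact interior subsets of smooth families, and Xie and Barron [15] settled the whole simplex.

The proof in [15] divides $\Theta$ into a central region and boundary strips of width $c/n$. In the center, it estimates the risk through binomial moments up to order four and expectations of Stirling remainders. On the strips, it uses additional prior mass and a reduction to a smaller alphabet. The same plan underlies the Rényi extension of Yagli, Altuğ, and Verdú [17], and the recent explicit bounds of Favano *et al.* [8] and Baniasadi *et al.* [2]. Other modifications of Jeffreys' prior appear in [15, Remark 7] and [16] and, for worst-case regret, in Watanabe and Roos [14].

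Let $W^*$ be Jeffreys' prior, which here is the Dirichlet$(1/2,\dots,1/2)$ distribution, and let $m_n^*$ be its mixture. Put

$$C_k=\frac{\Gamma(1/2)^k}{\Gamma(k/2)},\qquad \rho_n=\frac{k-1}{2}\log\frac{n}{2\pi e}+\log C_k .$$

We prove the following result.

*Theorem (Xie and Barron [15]):* As $n\to\infty$,

$$\overline R_n-\rho_n\to0\qquad\text{and}\qquad\underline R_n-\rho_n\to0 .$$

In addition:

1. Jeffreys' prior is asymptotically least favorable, so its mixture is asymptotically maximin: $I_n(W^*)-\rho_n\to0$.
2. That mixture is not asymptotically minimax: at each vertex $\theta$ of $\Theta$, $D(p_\theta^n\|m_n^*)-\rho_n\to\frac{k-1}{2}\log(2e)$.
3. The modifications $W_n$ of Jeffreys' prior defined in (10) give Bayes procedures that are both asymptotically minimax and asymptotically maximin: $\sup_\theta D(p_\theta^n\|m_n^{W_n})-\rho_n\to0$ and $I_n(W_n)-\rho_n\to0$.

*Remark 1:* The proof below needs no partition of $\Theta$, no moment estimates, and no separate bound for a smaller alphabet. Its analytic inputs are the Dirichlet integral and Stirling's formula for $\log\Gamma$ and its derivative.

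*Remark 2:* Several ingredients come from other problems.

- The closest work in method concerns the Poisson channel. Cheraghchi [3] and Cheraghchi and Ribeiro [4] bound capacities using $E[T\psi(T)]\ge\lambda\log\lambda$, where $T$ is Poisson with mean $\lambda$ and $\psi$ is the digamma function. The inequality in (7) is equivalent to the upper bound in [4, Lemma 4], which is taken from [3]. A correction by the factor $\sqrt{2e}$ at the count zero is already visible in the bound of Martinez [11].
- The statistic $-L_0/n$ defined below is Zhang's entropy estimator [18], in the form given by Schürmann [12]; see also Grassberger [9]. Inequality (4) expresses its known negative bias.
- Mixing over sub-alphabets is an established coding device [13].

The contribution here is to combine these ideas in one identity, (6), which yields both bounds, the behavior at the vertices, and a suitable prior. The borrowed inequalities are proved again below.

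Section II fixes notation. Section III states two lemmas and derives the theorem from them. The lemmas are proved in the Appendix.

## II. Notation and Definitions

Logarithms are natural, and constants in $O(\cdot)$ depend only on $k$. Expectations under $p_\theta^n$ and $m_n^*$ are written $E_\theta$ and $E^*$. Let $T_i$ count the occurrences of letter $i$ in the string, and let

$$Z=\#\{i:T_i=0\}\le k-1$$

be the number of missing letters. The Dirichlet integral gives

$$m_n^*(x^n)=\frac{\prod_{i=1}^k\Gamma(T_i+\frac12)}{C_k\,\Gamma(n+\frac k2)}.\tag{2}$$

Let $W^{(i)}$ be the Dirichlet$(1/2,\dots,1/2)$ prior on the facet $\{\theta_i=0\}$, which is a point mass when $k=2$. Its mixture $m_n^{(i)}$ vanishes unless $T_i=0$, and is then given by (2) for the other $k-1$ letters. Dividing the two formulas, we get

$$u_n\,m_n^{(i)}=m_n^*\,\mathbf 1\{T_i=0\},\qquad u_n=\frac{\Gamma(\frac k2)\,\Gamma(n+\frac{k-1}2)}{\Gamma(\frac{k-1}2)\,\Gamma(n+\frac k2)}.\tag{3}$$

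Summing (3) over strings and over $i$ shows that $E^*Z=ku_n$. By Stirling's formula, $\sqrt n\,u_n$ tends to a positive constant.

Finally, let $\psi=\Gamma'/\Gamma$. For $a\in\{0,\frac12\}$, define the statistic

$$L_a=\sum_{i=1}^kT_i\,\big[\psi(T_i+a)-\psi(n+ka)\big],$$

with the convention $0\cdot\psi(0)=0$. It will stand in for the log-likelihood $\sum_iT_i\log\theta_i$.

## III. Proof of the Main Theorem

The first lemma removes $\theta$ from the quantity being averaged. The second evaluates what remains.

*Lemma 1. Replacement of the Log-Likelihood:* For every $\theta\in\Theta$ and every positive probability mass function $q_n$,

$$D(p_\theta^n\|q_n)\le E_\theta\big[L_0-\log q_n(X^n)\big].\tag{4}$$

For Jeffreys' prior,

$$I_n(W^*)=E^*\big[L_{1/2}-\log m_n^*(X^n)\big].\tag{5}$$

*Lemma 2. A String-by-String Expansion:* For $a\in\{0,\frac12\}$,

$$L_a-\log m_n^*(x^n)=\rho_n+\sum_{i=1}^k\delta_a(T_i)+O(1/n),\tag{6}$$

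where the remainder does not depend on $x^n$. The sequences $\delta_a(t)$ do not depend on $n$, tend to $0$ as $t\to\infty$, and satisfy

$$\delta_0(0)=\tfrac12\log(2e),\qquad \delta_0(t)\le0\quad(t\ge1),\tag{7}$$

$$\delta_{1/2}(0)=\tfrac12\log2,\qquad \delta_{1/2}(t)\ge0\quad(t\ge1).\tag{8}$$

### A. Lower Value

By (5), (6), (8), and $E^*Z=ku_n$,

$$I_n(W^*)\ge\rho_n+\frac{\log2}{2}\,ku_n-O(1/n).\tag{9}$$

### B. Upper Value

By (6) and (7), every string satisfies

$$L_0-\log\big[(2e)^{Z/2}\,m_n^*\big]\le\rho_n+O(1/n).$$

We therefore want a mixture that gains a factor $\sqrt{2e}$ over $m_n^*$ for each missing letter. Put $A=(2e)^{(k-1)/2}$ and

$$W_n=\frac{W^*+Au_n\sum_{i=1}^kW^{(i)}}{1+kAu_n}.\tag{10}$$

By (3), and because $Z$ is an integer between $0$ and $k-1$,

$$m_n^{W_n}=\frac{(1+AZ)\,m_n^*}{1+kAu_n}\ge\frac{(2e)^{Z/2}\,m_n^*}{1+kAu_n}.$$

Inequality (4) now gives

$$\sup_{\theta\in\Theta}D(p_\theta^n\|m_n^{W_n})\le\rho_n+\log(1+kAu_n)+O(1/n).\tag{11}$$

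### C. Jeffreys' Prior and Its Modification Are Asymptotically Least Favorable

Apply (1) with $W=W^*$ and $q_n=m_n^{W_n}$. By (9) and (11), all four of its terms equal $\rho_n+O(n^{-1/2})$. This proves the two limits in the theorem, statement 1, and the minimax half of statement 3.

For the maximin half, discard the nonnegative contribution of the facets to the Bayes risk:

$$\underline R_n\ge I_n(W_n)\ge\frac{\int D(p_\theta^n\|m_n^{W_n})\,W^*(d\theta)}{1+kAu_n}\ge\frac{I_n(W^*)}{1+kAu_n}.$$

Both ends are $\rho_n+o(1)$, since $u_n\rho_n\to0$.

### D. Jeffreys' Mixture Is Not Asymptotically Minimax

At a vertex $\theta$, a single string has probability one. It has one count equal to $n$ and the others zero, so $L_0=0$. By (6) and (7),

$$D(p_\theta^n\|m_n^*)-\rho_n=\delta_0(n)+(k-1)\delta_0(0)+O(1/n)\to\frac{k-1}{2}\log(2e).$$

This is statement 2, and the theorem is proved. ∎

*Remark 3:* Inequalities (1), (9), and (11) give more than the theorem asks. There are constants $0<c_1<c_2$, depending only on $k$, such that for all large $n$,

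$$\rho_n+\frac{c_1}{\sqrt n}\le\underline R_n\le\overline R_n\le\rho_n+\frac{c_2}{\sqrt n}.$$

By comparison, the parameter choices allowed in [15, Section III-B] and [2, Theorem 3] leave a remainder of order at least $1/\log n$ in the upper bound.

## Appendix

We use the recurrences $\Gamma(x+1)=x\Gamma(x)$ and $\psi(x+1)=\psi(x)+1/x$. We also use Stirling's formula [1, 6.1.41 and 6.3.18] in the following form: for fixed $b\ge0$, as $x\to\infty$,

$$\begin{aligned}\log\Gamma(x+b)&=(x+b-\tfrac12)\log x-x+\tfrac12\log(2\pi)+O(1/x),\\ x\,\psi(x+b)&=x\log x+b-\tfrac12+O(1/x).\end{aligned}\tag{12}$$

*Proof of Lemma 1:* Since $E_\theta\log p_\theta^n(X^n)=\sum_in\theta_i\log\theta_i$, inequality (4) follows if each letter $i$ satisfies

$$E_\theta\big[T_i\,(\psi(n)-\psi(T_i))\big]\le-n\theta_i\log\theta_i.\tag{13}$$

Both sides vanish when $\theta_i=0$, so assume $\theta_i>0$. Let $Y_j=\mathbf 1\{X_j=i\}$ and $B_j=Y_1+\dots+Y_j$, with $B_0=0$. Write the leading factor $T_i$ as $\sum_jY_j$. By symmetry the $n$ resulting terms have the same expectation. Conditioning the last one on $Y_n=1$ shows that the left side of (13) is

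$$n\theta_i\,E_\theta\big[\psi(n)-\psi(B_{n-1}+1)\big]=n\theta_i\sum_{j=1}^{n-1}\Big(\frac1j-E_\theta\frac{Y_j}{B_j}\Big).$$

The equality uses the recurrence for $\psi$, with $0/0$ read as $0$. By symmetry again,

$$j\,E_\theta[Y_j/B_j]=P_\theta(B_j>0)=1-(1-\theta_i)^j .$$

The sum is therefore $\sum_{j=1}^{n-1}(1-\theta_i)^j/j$, a partial sum of the series for $-\log\theta_i$. This proves (13).

For (5), draw $\theta$ from $W^*$. Given $X^n$, the coordinate $\theta_i$ is Beta$(\alpha,\beta)$ with $\alpha=T_i+\frac12$ and $\alpha+\beta=n+\frac k2$. Differentiating the beta integral in $\alpha$ shows that $\log\theta_i$ has conditional mean $\psi(\alpha)-\psi(\alpha+\beta)$. Hence $L_{1/2}$ is the conditional mean of $\log p_\theta^n(X^n)$ given $X^n$, and (5) follows by averaging over $X^n$. ∎

*Proof of Lemma 2:* For integers $t\ge0$, define

$$\delta_a(t)=t\,\psi(t+a)-t-a-\log\Gamma(t+\tfrac12)+\tfrac12\log(2\pi e).$$

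The values at $t=0$ follow from $\Gamma(\frac12)=\sqrt\pi$, and $\delta_a(t)\to0$ by (12). By (2) and $\sum_iT_i=n$,

$$L_a-\log m_n^*-\sum_i\delta_a(T_i)=\log C_k-\frac k2\log(2\pi e)+\Big[\log\Gamma(n+\tfrac k2)-n\psi(n+ka)+n+ka\Big].$$

By (12), the bracket equals $\frac{k-1}2\log n+\frac12\log(2\pi e)+O(1/n)$. This gives (6).

The signs come from the classical inequalities

$$\psi(x+\tfrac12)-\log x\ge0,\qquad \log x-\psi(x)-\frac1{2x}\ge0\qquad(x>0).\tag{14}$$

To verify them, note that both left sides tend to $0$ at infinity by (12). Neither increases when $x$ is replaced by $x+1$, because convexity of $1/s$ gives

$$\frac1{x+\frac12}\le\int_x^{x+1}\frac{ds}s\le\frac12\Big(\frac1x+\frac1{x+1}\Big).$$

Now put $x=t+\frac12$. The recurrences and (14) yield

$$\begin{aligned}\delta_0(t+1)-\delta_0(t)&=\psi(x+\tfrac12)-\log x\ \ge0&&(t\ge1),\\ \delta_{1/2}(t+1)-\delta_{1/2}(t)&=\psi(x)+\frac1{2x}-\log x\ \le0&&(t\ge0).\end{aligned}$$

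Thus $\delta_0$ increases to $0$ on $t\ge1$, and $\delta_{1/2}$ decreases to $0$. This proves (7) and (8). ∎
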